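\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bn}{\mathbf{n}'}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{frontmatter}
\title{Stretched-Exponential Ill-Conditioning of a Lowest-Order Shifted Boundary Method for the Stokes Problem at Large Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
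The stability and preconditioning theory of the Shifted Boundary Method (SBM) assumes that the shift is small compared with the mesh size $h$. Cartesian grids violate this assumption, which is often regarded as technical. We show that without it even polynomial stability can be lost. We consider stabilised $\mathbb{Q}_1/\mathbb{Q}_1$ elements for the Stokes problem, with polynomial extrapolation of trial functions, first-order Taylor extension of test functions, and two-point Gauss quadrature. For every sufficiently large fixed penalty and every closed analytic boundary curve, the system matrix and its velocity block have condition number at least $\exp(ch^{-1/2})$ on all sufficiently fine Cartesian grids. For analytic surfaces of positive Gaussian curvature the bound is $\exp(ch^{-1/4})$. Along any sequence of grids with $h\to0$ on which the system is uniquely solvable, the discrete velocities are unbounded for generic smooth forces. The proof rests on a half-space criterion that holds for every polynomial degree, and which we verify for the lowest-order method.
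\end{abstract}
\end{frontmatter}

\section{Introduction}

Unfitted finite element methods replace mesh generation by a modification of the discrete equations near the boundary. In the Shifted Boundary Method (SBM) of Main and Scovazzi~\cite{MS}, the equations are posed on a union of whole background cells. The Dirichlet condition is transferred to the resulting surrogate boundary by extrapolation along a vector $\bd$ that points to the true boundary. No integration over cut cells is needed, which makes the method attractive on Cartesian grids.

The analysis of the SBM descends from the boundary value corrections of Bramble, Dupont and Thom\'ee~\cite{BDT}. It covers the Stokes problem~\cite{ACS1,ACS2}, arbitrary polynomial degrees~\cite{ACS3} and a penalty-free variant~\cite{CLS}. These works assume that the shift is small, typically $|\bd|\le Ch^{1+\zeta}$ with $\zeta>0$, and that the penalty, if present, is large enough. On a uniformly refined Cartesian grid, however, $\max|\bd|/h$ does not tend to zero. Computations converge nevertheless, and the assumption has been described as a technical condition for the proofs~\cite{CLS}.

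Linear solvers for the SBM have been studied more recently. Multigrid preconditioners are proposed in~\cite{W,WA1}. Wichrowski and Ajith~\cite{WA2} analyse a block triangular preconditioner for the Stokes system, in which trial functions are extended by evaluating the cell polynomial and test functions by a first-order Taylor expansion. They prove mesh-independent field-of-values bounds, assuming a small shift and uniform stability. They attribute the irregular iteration counts in their experiments to under-resolved geometry, and expect these to disappear on fine meshes. This raises the question of what an SBM matrix actually does under refinement when $|\bd|\sim h$. Growth of the condition number with the polynomial degree~\cite{VER} and instabilities in hyperbolic problems~\cite{C1,C2} have been investigated. For elliptic problems at fixed degree, the condition number is generally expected to be $O(h^{-2})$.

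This work shows that it can grow faster than any power of $1/h$. We take the extension pair of~\cite{WA2}, stabilised $\mathbb{Q}_1/\mathbb{Q}_1$ elements and the two-point Gauss rule on faces. We prove that there is a threshold $\alpha_0$, independent of the domain, such that the following holds for each fixed penalty $\alpha\ge\alpha_0$.
\begin{itemize}
\item For every closed analytic boundary curve, a circle included, the Stokes matrix and its velocity block have singular values below $\exp(-ch^{-1/2})$. This happens on \emph{every} sufficiently fine grid, in every position. For analytic surfaces of positive Gaussian curvature the bound is $\exp(-ch^{-1/4})$ (Theorem~\ref{thm:main}).
\item Along every sequence of grids with $h\to0$ on which the system is uniquely solvable, the method diverges for generic $C^\infty$ forces (Corollary~\ref{cor:div}).
\item No polynomially bounded preconditioner satisfies a uniform field-of-values bound in a polynomially conditioned inner product (Corollary~\ref{cor:solv}).
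\end{itemize}
Thus the failure cannot be avoided by refining or moving the grid, or by passing to another Sobolev or mesh-weighted norm. We do not estimate $\alpha_0$, and we do not decide the stability of the quadratic and cubic pairs tested in~\cite{WA2}.

The near-null vectors are wave packets on the surrogate boundary. Their existence follows from a condition on a half-space problem, in the spirit of normal mode analysis~\cite{GKS}, and this part of the argument holds for all degrees (Theorem~\ref{thm:twist}). The condition is a form of H\"ormander's bracket condition~\cite{H}. It is known to produce pseudomodes of non-self-adjoint differential operators~\cite{D,DSZ}, and Trefethen and Chapman~\cite{TC} introduced it for Toeplitz-like matrices under the name \emph{twist condition}. We prove the operator-valued version that we need. The main new step is to show that the SBM satisfies the condition. On a staircase of small slope, the two extensions make the penalty form degenerate, and the modes it fails to control couple unequally to their left and right neighbours, as in the Hatano--Nelson model~\cite{HN}.

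Section~\ref{sec:method} formulates the method. Section~\ref{sec:half} proves the half-space criterion and Section~\ref{sec:low} verifies it. Section~\ref{sec:cons} draws the consequences for convergence and for solvers, and Section~\ref{sec:concl} concludes.

\section{Method formulation}\label{sec:method}

\subsection{Geometry and extensions}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded domain.

\begin{assumption}[geometry]\label{ass:geo}
Some component $\Gamma$ of $\partial\Omega$, at positive distance from the rest of $\partial\Omega$ and with $\Omega$ on one side, is a closed real-analytic curve ($d=2$) or a closed real-analytic surface of positive Gaussian curvature ($d=3$).
\end{assumption}

The component $\Gamma$ may bound an obstacle or be the outer boundary. It carries a no-slip condition imposed by the SBM. The rest of $\partial\Omega$ may be treated in the same way, or be fitted and carry no-slip or do-nothing conditions. All our constructions are supported near $\Gamma$.

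The grid consists of squares or cubes of side $h$ and has an arbitrary origin. A cell is \emph{active} if it is contained in $\overline\Omega$. The active cells form the surrogate domain $\Omega'$, with surrogate boundary $\Gamma'$ and outward normal $\bn$. For $\bx\in\Gamma'$, the closest boundary point is $\bx+\bd$. On a face of the active cell $T$ we set, as in~\cite{WA2},
\[
\bu^F(\bx)=\bu|_T(\bx+\bd),\qquad \bv^T(\bx)=\bv(\bx)+(\nabla\bv|_T)(\bx)\,\bd .
\]

\subsection{SBM for the Stokes equations}

Let $V_h$ be the continuous vector-valued $\mathbb{Q}_k$ space on $\Omega'$, and let $Q_h$ be a continuous or discontinuous piecewise polynomial space of fixed degree. Put $\sigma(\bu)=\nabla\bu+\iota(\nabla\bu)^{\top}$, where $\iota=0$ gives the regular-gradient and $\iota=1$ the symmetric-gradient formulation. We write $(\cdot,\cdot)$ for the $L^2(\Omega')$ product, and $\langle\cdot,\cdot\rangle$ for the $L^2(\Gamma')$ product evaluated by a fixed quadrature rule on each face. Define
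\begin{align*}
a(\bu,\bv)&=(\sigma(\bu),\nabla\bv)-\langle\sigma(\bu)\bn,\bv\rangle-\langle\bu^F,\sigma(\bv)\bn\rangle+\alpha h^{-1}\langle\bu^F,\bv^T\rangle,\\
b_1(\bv,p)&=-(\nabla\cdot\bv,p)+\langle\bn\cdot\bv,p\rangle,\qquad
b_2(\bu,q)=-(\nabla\cdot\bu,q)+\langle\bn\cdot\bu^F,q\rangle .
\end{align*}
The discrete problem is to find $(\bu_h,p_h)\in V_h\times Q_h$ such that
\begin{equation}\label{eq:sbm}
a(\bu_h,\bv)+b_1(\bv,p_h)+b_2(\bu_h,q)-\gamma h^2(\nabla p_h,\nabla q)=(\ff,\bv)\qquad\forall(\bv,q)\in V_h\times Q_h .
\end{equation}
For $\gamma=0$ this is the formulation of~\cite{WA2}. The term with $\gamma>0$ is the Brezzi--Pitk\"aranta stabilisation~\cite{BP}. We denote the matrix of~\eqref{eq:sbm} in the nodal basis by $\cA$, and its velocity block by $A$. Euclidean and spectral norms are written $|\cdot|$.

By the \emph{lowest-order method} we mean the case $k=1$ with continuous $\mathbb{Q}_1$ pressures, a fixed $\gamma>0$, and two Gauss points per direction on each face. This rule is exact for all boundary terms when $\bd=0$. Throughout,
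\[
\beta=\tfrac12\quad(d=2),\qquad \beta=\tfrac14\quad(d=3).
\]

\section{Half-space analysis}\label{sec:half}

In this section the spaces, the quadrature and the parameters are arbitrary but fixed. Everything applies equally to $A$ and to its scalar version for the Poisson problem. Rescaling lengths and the pressure turns~\eqref{eq:sbm} into the problem with $h=1$ on a dilated domain. This changes the matrices only by powers of $h$, so we work in lattice units.

\subsection{The periodic staircase}

For an integer $N\ge1$ and an offset $\theta\in(0,1)$, consider the half-space $\{\ell>0\}$, where
\[
\ell(\bx)=N+\theta-x_1-Nx_2 .
\]
A cell is active exactly when its upper right corner satisfies $x_1+Nx_2\le N$. The surrogate boundary is therefore a staircase that does not depend on $\theta$. It is invariant under $\bt=N\be_1-\be_2$, and also under $\be_3$ if $d=3$.

Group the unknowns into the semi-infinite slabs $j_1N\le x_1<(j_1+1)N$, with $j_2\le x_3<j_2+1$ if $d=3$, and identify the slabs by translation. Then
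\[
(\cA U)_j=\sum_{|n|_\infty\le1}\mathsf{A}_n(\theta)U_{j+n},\qquad j,n\in\mathbb{Z}^{d-1}.
\]
The $\mathsf{A}_n(\theta)$ are real, bounded, banded operators on $\ell^2$. Only finitely many of their entries depend on $\theta$, and these are polynomials. The \emph{symbol} is
\[
L(z,\theta)=\sum_n\mathsf{A}_n(\theta)z^n .
\]
It represents the bilinear form integrated over one period, for trial functions $U_j=z^jU_0$ and test functions $V_j=z^{-j}V_0$. Let $z_0=-1$ if $d=2$, and $z_0=(-1,1)$ if $d=3$.

\begin{assumption}[twist]\label{ass:twist}
There are $N$, $\theta_0\in(0,1)$ and a finite set of velocity unknowns whose removal leaves an invertible block of $L(z_0,\theta_0)$. The determinant $F(z,\theta)$ of the Schur complement onto this set satisfies, at $(z_0,\theta_0)$,
\[
F=0,\qquad\partial_{z_1}F\ne0,\qquad\partial_\theta F\ne0,\qquad\text{and}\quad\partial_{z_2}F=0\ \text{ if }d=3 .
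\]
\end{assumption}

Under this assumption $L_0=L(z_0,\theta_0)$ has one-dimensional right and left kernels. They are spanned by real vectors $r$ and $l$ with non-zero velocity parts. By Jacobi's formula, the first derivatives of $F$ at $(z_0,\theta_0)$ are a fixed non-zero multiple of the numbers $l\cdot(\partial L)r$. Hence
\begin{equation}\label{eq:cz}
c_z:=l\cdot(z_1\partial_{z_1}L)r\ne0,\qquad c_\theta:=l\cdot(\partial_\theta L)r\ne0,\qquad l\cdot(\partial_{z_2}L)r=0\ \text{ if }d=3 .
\end{equation}

Let $\cX$ be the $\ell^2$ space of a slab with weight $e^{\eta|x_2|}$. Conjugation by this weight changes a banded operator by $O(\eta)$. For a small fixed $\eta>0$, the invertible block and its transpose thus remain invertible in the weighted norm. Block elimination shows that $r,l\in\cX$, and that $L_0$ has a bounded right inverse $\{f\in\cX:l\cdot f=0\}\to\cX$.

\subsection{Wave packets}

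Along a curved boundary the offset varies slowly from slab to slab. The next lemma treats this situation.

\begin{lemma}[wave packet]\label{lem:packet}
Let Assumption~\ref{ass:twist} hold and fix $\rho,C_0>0$. Let $A_n(X)$ be bounded operators on $\cX$, holomorphic in $\{X\in\mathbb{C}^{d-1}:|X|<\rho\}$ and real for real $X$, such that
\begin{equation}\label{eq:slow}
\|A_n(X)-\mathsf{A}_n(\theta_0)-\kappa X_1\mathsf{A}_n'(\theta_0)\|\le C_0(|X|^2+\hbar),\qquad \zeta:=\kappa c_\theta/c_z\in[C_0^{-1},C_0].
\end{equation}
For small $\hbar>0$ there is a real sequence $(U_j)$, uniformly bounded in $\cX$ and zero for $|\hbar j|>\rho/4$, such that the velocity part of $U_0$ has Euclidean norm at least $c$ and
\[
\Big\|\sum_nA_n(\hbar j)U_{j+n}\Big\|\le C\exp(-c\hbar^{-2\beta})\qquad(|\hbar j|\le\rho/2).
\]
The constants $c,C>0$ depend only on $\rho$, $C_0$ and the symbol.
\end{lemma}

\begin{proof}
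\emph{Step 1: formal solution.} Put $\varepsilon=\sqrt{\zeta\hbar}$ and $U_j=(-1)^{j_1}w(\varepsilon j)$. The operator becomes
\[
\cL w(y)=\sum_n(-1)^{n_1}A_n(\varepsilon y/\zeta)\,w(y+\varepsilon n).
\]
By Cauchy's estimate on a ball of radius $\sqrt\hbar$, the constant and linear Taylor coefficients of $A_n$ differ from those displayed in~\eqref{eq:slow} by $O(\varepsilon^2)$ and $O(\varepsilon)$. We count the resulting terms as terms of order $\varepsilon^2$. Taylor expansion then gives a formal series $\sum_i\varepsilon^i\cL_i$ with $\cL_0=L_0$. Each $\cL_i$ is a sum of operators $By^p\partial^q$ with $|p|+|q|\le i$ and $\sum\|B\|\le C^{i+1}$. By~\eqref{eq:cz}, every scalar function $g$ satisfies
\[
l\cdot\cL_1(gr)=c_z(\partial_1+y_1)g .
\]

Set $w_0=e^{-|y|^2/2}r$. For $n\ge1$, define $w_n=g_nr+v_n$ successively by
\begin{equation}\label{eq:rec}
L_0v_n=-\sum_{i=1}^n\cL_iw_{n-i},\qquad
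c_z(\partial_1+y_1)g_n=-l\cdot\Big(\cL_1v_n+\sum_{i=2}^{n+1}\cL_iw_{n+1-i}\Big).
\end{equation}
The second equation makes the first one solvable at the next index. To solve it, let $H_m$ be the normalised Hermite functions and use the right inverse $H_m\mapsto(2m_1+2)^{-1/2}H_{m+\be_1}$ of $\partial_1+y_1$. By induction, $v_n$ and $g_n$ have Hermite degree at most $3n-2$ and $3n$, respectively.

\emph{Step 2: growth of the terms.} For $w=\sum\hat w_mH_m$ let $\tn{w}^2=\sum(1+|m|)\|\hat w_m\|^2$. Fix an integer $K\ge1$. If $w$ has degree at most $3K$ and $1\le i\le K+1$, the ladder relations give
\[
\|\cL_iw\|_{L^2}\le C^iK^{(i-1)/2}\tn{w},\qquad\tn{\cL_iw}\le C^iK^{i/2}\tn{w}.
\]
For $d=2$, the right inverse of $\partial_1+y_1$ is bounded from $L^2$ to $\tn{\cdot}$. For $d=3$, it is bounded in $\tn{\cdot}$. Put $\Lambda=\sqrt K$ in the first case and $\Lambda=K$ in the second. For $n\le K$, \eqref{eq:rec} gives $\tn{w_n}\le\sum_{i\ge1}(C\Lambda)^i\tn{w_{n-i}}$, and hence
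\[
\tn{w_n}\le(2C\Lambda)^n\tn{w_0}.
\]

\emph{Step 3: truncation.} Let $K$ be the largest integer with $\varepsilon\Lambda\le\delta$, where $\delta$ is a small constant. Then $K\asymp\hbar^{-2\beta}$. Set $w=\sum_{n\le K}\varepsilon^nw_n$. A function $v$ of degree $D$ satisfies $\sup\|v\|\le C(1+D)\tn{v}$. Thus $\sup\|w-w_0\|\le C\delta$, which gives the upper and lower bounds on $U$.

By~\eqref{eq:rec},
\[
\cL w=\sum_{n\le K}\varepsilon^n\Big(\cL-\sum_{i\le K-n}\varepsilon^i\cL_i\Big)w_n .
\]
Apply Taylor's theorem with remainder of order $m=K+1-n$ to the coefficients and the translations. For $|\varepsilon y/\zeta|\le\rho/2$, the $n$th summand is at most
\[
C^m\varepsilon^{n+m}\max_{p+|q|\le m}\sup_y\,(1+|y|)^p\|\partial^qw_n(y)\|\le CK(C\varepsilon\sqrt K)^m(C\delta)^n .
\]
Therefore $\|\cL w\|\le CK^2(C\delta)^{K+1}$ there. In the same way $|y|^K\|w(y)\|\le CK(C\sqrt K)^K$, so $\|w(y)\|\le CK(C\delta)^K$ for $|\varepsilon y/\zeta|\ge\rho/8$. Choose $\delta$ with $C\delta\le1/2$ and replace $U_j$ by zero for $|\hbar j|>\rho/4$.
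\end{proof}

\begin{theorem}[twist implies ill-conditioning]\label{thm:twist}
Let Assumptions~\ref{ass:geo} and~\ref{ass:twist} hold. For every $M\in\mathbb{N}$ there are $c,h_0>0$ with the following property. On every grid with $h\le h_0$ there are $M$ vectors $U=(\bu,p)$, with disjoint supports near $\Gamma$ and with $\bu\ne0$, such that
\begin{equation}\label{eq:quasi}
|\cA U|\le\exp(-ch^{-\beta})\,|\bu| .
\end{equation}
The same holds for $\cA^\top$.
\end{theorem}

\begin{proof}
\emph{Step 1: every offset occurs on every grid.} Take a maximum point of $x_1+Nx_2$ on $\Gamma$ if $\Gamma$ is the outer boundary, and a minimum point if it bounds an obstacle. In physical coordinates centred there, $\Omega$ is locally given by $x_1+Nx_2<\phi$, where $\phi$ is an analytic function of $x_1$, or of $(x_1,x_3)$. The leading Taylor term of $\phi$ has even degree $2m$. For $d=3$ it is a definite quadratic form.

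Put $\hbar=h^{1-1/(2m)}\le h^{1/2}$. Pass to lattice coordinates centred at a nearest grid point, and write $X=\hbar x_1/N$, or $X=\hbar(x_1/N,x_3)$. The boundary becomes
\[
x_1+Nx_2=\Theta_h(X),\qquad\Theta_h=Q+c_h+o(1).
\]
Here $Q$ is the rescaled leading term and $c_h$ is a bounded constant. The error tends to zero locally uniformly in $\mathbb{C}^{d-1}$, uniformly in the position of the grid.

For $d=2$, take on each of the half-lines $\pm X\ge1$ the first $M$ points $X^*$ with $\Theta_h(X^*)\in\theta_0+\mathbb{Z}$. For $d=3$, do the same along the curve $\partial_2\Theta_h=0$, starting from $\pm X_1=1$. On bounded sets this curve converges to the line $\partial_2Q=0$, on which $Q$ is a non-zero multiple of $X_1^2$. In both cases the points $X^*$ are bounded and uniformly separated. The numbers $\kappa=\partial_1\Theta_h(X^*)$ are bounded away from $0$ and $\infty$, and have opposite signs on the two sides. We use the side on which $\kappa c_\theta/c_z>0$.

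\emph{Step 2: the local matrix.} Lattice translations change $x_1+Nx_2$ by arbitrary integers, and multiples of $\bt$ and $\be_3$ leave it unchanged. We can therefore move the origin so that, near $X^*$, the boundary is
\[
x_1+Nx_2=N+\theta_h(X),\qquad\theta_h(X)=\theta_0+\kappa X_1+O(|X|^2+\hbar).
\]
For small fixed $\rho$ we have $0<\theta_h<1$ at real points with $|X|<\rho$. The active cells there are exactly those of the periodic staircase.

Translate a quadrature point of slab $j$ back to slab $0$, and put $X=\hbar j$. Its closest point then lies on the graph
\[
x_1+Nx_2=N+\theta_h\big(X+\hbar(x_1/N,x_3)\big),
\]
with $x_3$ omitted for $d=2$. By the implicit function theorem, this point extends holomorphically in $X$. It differs by $O(\hbar)$ from the projection onto the line or plane with offset $\theta_h(X)$. The matrix entries are polynomials in the closest points, so the rows of slab $j$ are given by operators $A_n(\hbar j)$ satisfying~\eqref{eq:slow}.

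\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:packet} and truncate each $U_j$ at depth $\hbar^{-1}$, which costs $O(e^{-\eta/\hbar})$. The support has physical diameter $O(h/\hbar)=o(1)$, so it lies where the local description of $\Omega$ is valid. For small $\rho$ the $M$ supports are disjoint. Powers of $h$ are absorbed by decreasing $c$, and~\eqref{eq:quasi} follows.

The transposed matrix has local coefficients $A_{-n}(X+\hbar n)^\top$ and symbol $L(1/z,\theta)^\top$. This exchanges $r$ and $l$ and reverses the sign of $c_z$, so we use the points on the other side.
\end{proof}

\section{The lowest-order method}\label{sec:low}

We now verify Assumption~\ref{ass:twist} for the lowest-order method, taking first $N$ and then $\alpha$ large. Until the proof of Theorem~\ref{thm:main} we take $d=2$.

Call a node a \emph{layer node} if it belongs to a cell with a face on $\Gamma'$. There are $2N+1$ layer nodes per period. The symbol is $L=L^{(0)}+\alpha P\otimes I_2$, where $L^{(0)}$ does not depend on $\alpha$. The matrix $P(z,\theta)$ is the symbol of the scalar form $\langle u^F,v^T\rangle$ and involves only layer nodes. The limit $N\to\infty$ is described by $t_*=1/\sqrt6$ and the following functions on $[0,1]$:
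\begin{equation}\label{eq:GW}
G(t)=e^{6t^2}\int_0^{\min(t,t_*)}e^{-6s^2}\,ds,\qquad W(t)=\frac{\int_0^tG}{\int_0^1G},\qquad H=\mathbf{1}_{[t_*,1]} .
\end{equation}

\subsection{The penalty form}

One period of boundary cells is the \emph{tread} $[0,N]\times[-1,0]$. Its boundary faces are the $N$ top faces and the \emph{riser} $\{N\}\times[-1,0]$. Put
\[
s=N+\theta-x_1,\qquad s_i=\theta+i,\qquad m_i=s_i-\tfrac12,\qquad\lambda=\ell/N .
\]
Cell $i$ is given by $s_{i-1}\le s\le s_i$, so the riser belongs to cell $1$. We call the grid line $s=s_i$ column $i$. The tread meets its two neighbours only at $\bx_L=(0,0)$ and $\bx_R=\bx_L+\bt$, and $\ell(\bx_L)=\ell(\bx_R)>0$.

\begin{lemma}[degeneracy of the penalty]\label{lem:pen}
Let $N$ be large and not divisible by $3$. There is $\theta_*\in(0,1)$ such that, for $|z+1|\le\frac12$, the right and left kernels of $P(z,\theta_*)$ are one-dimensional. They are spanned by vectors $\Phi_z,\Psi_z$, holomorphic in $z$ and real for real $z$, with
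\begin{equation}\label{eq:cN}
\Psi_z\cdot\partial_\theta P(z,\theta_*)\Phi_z=c_N(2-z-z^{-1}),\qquad c_N\in\mathbb{R}\setminus\{0\}.
\end{equation}
At the two tread nodes of column $i$,
\[
\Phi_z=\big(W_i+z(1-W_i)\big)\lambda+O(N^{-2}),\qquad\Psi_z=\big(H_i+z^{-1}(1-H_i)\big)\lambda .
\]
Here $H_i=\mathbf{1}_{i\ge i_*}$ and $|W_i-W_{i-1}|\le C/N$. As $N\to\infty$, $i_*/N\to t_*$ and $\max_i|W_i-W(i/N)|\to0$.
\end{lemma}

\begin{proof}
Let $Y$ be the continuous $\mathbb{Q}_1$ space on the tread, of dimension $2N+2$. Let $\mathsf{P}_\theta(u,v)$ be the contribution of the tread to $\langle u^F,v^T\rangle$. The function $\ell$ lies in both kernels of $\mathsf{P}_\theta$. For $z\ne1$, the subspace $u(\bx_R)=zu(\bx_L)$ is a complement of $\ell$. Thus $P(z,\theta)$ represents $\mathsf{P}_\theta$ on $Y/\operatorname{span}\{\ell\}$.

\emph{Step 1: restriction to the true boundary.} On cell $i$ write $u=a_i+b_is+e_i\ell+g_iNsx_2$. On the line $\ell=0$ this polynomial equals
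\[
J_i^u(s)=a_i+b_is+g_is^2 .
\]
Adjacent cell polynomials agree on the whole line $s=s_i$, so $J^u$ is a continuous piecewise quadratic. Counting dimensions shows that $u\mapsto J^u$ identifies $Y/\operatorname{span}\{\ell\}$ with the space of all such quadratics. On column $i$,
\begin{equation}\label{eq:nodal}
u=J^u(s_i)+w_i\ell,\qquad w_i-w_{i-1}=-g_i .
\end{equation}

Let $\nu=N^2+1$ and $\mu=N^2/\nu$. The shift is $\bd=\ell\,(1,N)/\nu$, and $v^F-v^T=d_1d_2\,\partial_1\partial_2v$. Hence
\begin{equation}\label{eq:ext}
u^F=J^u_i(s-\ell/\nu),\qquad v^T=J^v_i(s-\ell/\nu)+g_i^v(N\ell/\nu)^2,
\end{equation}
where $g_i^v$ is the leading coefficient of $J_i^v$. On top faces $\ell=s$, so that
\[
u^F=J_i^u(\mu s),\qquad v^T=\mu J_i^v(s)+(1-\mu)J_i^v(0).
\]

The Gauss points of top face $i$ are the zeros of $(s-m_i)^2-\frac1{12}$. Write
\begin{align*}
J_i^u(\mu s)&=\mu^2g_i\big((s-m_i)^2-\tfrac1{12}\big)+\rho_i(s),\qquad\rho_i(s)=B_i+12D_i(s-m_i),\\
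J_i^v(s)&=\bar J_i+\Delta_i(s-m_i)+g_i^v\big((s-m_i)^2-\tfrac14\big).
\end{align*}
For $i\ge2$, the contribution of cell $i$ to $\mathsf{P}_\theta(u,v)$ is then
\begin{equation}\label{eq:cell}
B_i\big(\bar J_i-(1-\mu)m_i\Delta_i-\eta_ig_i^v\big)+\mu D_i\Delta_i,\qquad\eta_i=\frac14-\frac\mu{12}-\frac{m_i^2}{\nu}.
\end{equation}

\emph{Step 2: the corner cell.} Use the variable $s-\theta\in[0,1]$ on cell $1$, and let $t_\pm$ be the Gauss points. By~\eqref{eq:ext}, the contribution of this cell converges as $N\to\infty$, uniformly in $\theta$, to
\[
\tfrac12\sum_\pm J^u(t_\pm)J^v(t_\pm)+J^u(0)\big(J^v(0)+\tfrac13g^v\big).
\]
Let $\pi_0,\pi_1,\pi_2$ be the monic orthogonal polynomials of the measure $\frac12\delta_{t_-}+\frac12\delta_{t_+}+\delta_0$. In this basis the limit form is triangular, with diagonal entries $\|\pi_0\|^2$, $\|\pi_1\|^2$ and $\|\pi_2\|^2+\frac13\pi_2(0)$. Both zeros of $\pi_2$ are positive, so $\pi_2(0)>0$. The corner form is therefore uniformly non-degenerate for large $N$.

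\emph{Step 3: the left kernel.} Define $i_*\in\mathbb{N}$ and $\theta_*\in[0,1)$ by
\[
\theta_*+i_*-\tfrac12=\sqrt{(2N^2+3)/12}.
\]
If $\theta_*=0$, then $3(2i_*-1)^2=2N^2+3$, which is impossible since $3\nmid N$. Clearly $i_*/N\to t_*$. At $\theta=\theta_*$ we have $\eta_i=0$ exactly for $i=i_*$. By~\eqref{eq:cell}, a function $\psi$ for which $J^\psi$ is the quadratic bubble of cell $i_*$ lies in the left kernel. By~\eqref{eq:nodal} we can normalise it so that $\psi=H_i\lambda$ on column $i$.

\emph{Step 4: the right kernel.} Let $u$ be in the right kernel at $\theta_*$, and put $B=B_{i_*}$. Testing with bubbles gives $B_i=0$ for $i\ge2$, $i\ne i_*$. Next take $J^v$ equal to $0$ for $s\le s_{i-1}$, equal to $1$ for $s\ge s_i$, and linear on cell $i$. This gives
\[
\mu D_i=-B\ \ (2\le i<i_*),\qquad\mu D_{i_*}=-\big(\tfrac12-(1-\mu)m_{i_*}\big)B,\qquad D_i=0\ \ (i>i_*).
\]
Finally, test with quadratics on cell $1$ continued by constants. By Step 2, $J_1^u$ is determined by $B$ and is $O(|B|)$ in the local variable.

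Let $\epsilon_i=s_i/N^2$, so that $s_i/\mu=s_i+\epsilon_i$. Continuity of $J^u$ at $s_i$ reads
\begin{equation}\label{eq:g}
\mu^2g_{i+1}\big(\tfrac16-\epsilon_i+\epsilon_i^2\big)=\mu^2g_i\big(\tfrac16+\epsilon_i+\epsilon_i^2\big)+(\rho_i-\rho_{i+1})(s_i+\epsilon_i).
\end{equation}
Thus $B$ determines $J^u$. Together with Step 3, this shows that both kernels are one-dimensional modulo $\ell$, and that we may normalise $B=-1$.

The last term in~\eqref{eq:g} equals $12/\mu$ for $2\le i\le i_*-2$, vanishes for $i>i_*$, and is bounded for the three remaining indices. Apart from three bounded terms, therefore,
\[
g_{i+1}=\big(1+12i/N^2+O(N^{-2})\big)g_i+\big(72+O(N^{-1})\big)\mathbf{1}_{i<i_*},\qquad g_1=O(1).
\]
Variation of constants gives $\max_i|g_i/N-72G(i/N)|\to0$. In particular $\sum_jg_j\asymp N^2$ and $J^u(s_i)=O(N)$. Set $W_i=\sum_{j\le i}g_j/\sum_jg_j$. By~\eqref{eq:nodal}, the combination $\varphi$ of $u$ and $\ell$ with $\varphi(\bx_R)=0$ and $\varphi(\bx_L)=\lambda(\bx_L)$ equals $W_i\lambda+O(N^{-2})$ at the nodes of column $i$. We take
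\[
\Phi_z=\varphi+z(\lambda-\varphi),\qquad\Psi_z=\psi+z^{-1}(\lambda-\psi).
\]

\emph{Step 5: transversality.} Continue $\psi$ to a smooth family $\psi_\theta$ for which $J^{\psi_\theta}$ is a fixed multiple of the bubble. By~\eqref{eq:cell}, $\mathsf{P}_\theta(\varphi,\psi_\theta)$ is $\eta_{i_*}(\theta)$ times a function that does not vanish at $\theta_*$. Since $\eta_{i_*}'\ne0$ and $\varphi$ is in the right kernel, $c_N:=(\partial_\theta\mathsf{P}_\theta)(\varphi,\psi)$ is non-zero at $\theta_*$. Differentiating $\mathsf{P}_\theta(\ell,\cdot)=\mathsf{P}_\theta(\cdot,\ell)=0$ shows that $\partial_\theta\mathsf{P}_\theta$ vanishes there on the pairs $(\lambda,\psi)$, $(\varphi,\lambda)$ and $(\lambda,\lambda)$. This proves~\eqref{eq:cN}.
\end{proof}

\subsection{Elimination of the interior}

We call all pressure unknowns, and all velocity unknowns away from the layer nodes, \emph{interior}. The interior block of $L$ is independent of $\theta$ and $\alpha$. It represents the form
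\begin{equation}\label{eq:int}
(\sigma(\bu),\nabla\bv)-(\nabla\cdot\bv,p)-(\nabla\cdot\bu,q)-\gamma(\nabla p,\nabla q),
\end{equation}
with velocities that vanish on the boundary cells. We use the norm $\|(\bu,p)\|^2=\|\nabla\bu\|^2+\|p\|^2$ over one period.

\begin{lemma}[interior stability]\label{lem:int}
There is a disc $\mathcal{D}$ centred at $-1$ on which the interior block has a bounded inverse in this norm. The disc and the bound are independent of $N$.
\end{lemma}

\begin{proof}
First let $z=-1$. Velocities extend by zero to antiperiodic $H^1$ functions in the plane. Hence $\|\bu\|\le CN\|\nabla\bu\|$ and $(\sigma(\bu),\nabla\bu)\ge\|\nabla\bu\|^2$. Testing with $(\bu,-p)$ controls $\|\nabla\bu\|^2+\gamma\|\nabla p\|^2$.

For the pressure we use Verf\"urth's argument~\cite{V}. On the half-plane $\Pi=\{\ell>10N\}$ there is an antiperiodic $\mathbf{w}$, zero on $\partial\Pi$, with $\nabla\cdot\mathbf{w}=p$ and $\|\nabla\mathbf{w}\|\le C\|p\|_\Pi$. To obtain it, solve the Neumann problem $\Delta\phi=p$ and remove the tangential trace of $\nabla\phi$ by a curl. The constant is independent of the period by scaling. Extend $\mathbf{w}$ by zero and let $\bv$ be its Cl\'ement interpolant, which vanishes on the boundary cells. Then $\|\nabla\bv\|\le C\|p\|_\Pi$ and
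\[
(\nabla\cdot\bv,p)=\|p\|_\Pi^2+(\mathbf{w}-\bv,\nabla p)\ge\|p\|_\Pi^2-C\|p\|_\Pi\|\nabla p\| .
\]
Also $\|p\|\le C(\|p\|_\Pi+\|\nabla p\|)$. Testing with $(\bu-\delta\bv,-p)$ for a small fixed $\delta$ gives a uniform inf-sup bound. The form~\eqref{eq:int} is symmetric, so it is invertible.

For $z=-e^\xi$, multiply the nodal values of antiperiodic trial and test functions by $e^{\xi x_1/N}$ and $e^{-\xi x_1/N}$. On each cell these factors are reciprocal constants up to a relative error $O(|\xi|/N)$. By the Poincar\'e inequality above, the form changes by $O(|\xi|)$ in norm, and the norms over one period remain uniformly equivalent. A Neumann series finishes the proof.
\end{proof}

For fixed $N$ this norm is equivalent to the $\ell^2$ norm. The Schur complement of $L$ onto the layer velocities is therefore well defined. It has the form $S(z,\theta)+\alpha P(z,\theta)\otimes I_2$, with $S$ holomorphic and independent of $\alpha$. Define the $2\times2$ matrix $T_N(z)$ by
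\[
T_N(z)_{mn}=N^{-1}\,(\Psi_z\be_m)\cdot S(z,\theta_*)(\Phi_z\be_n).
\]

\begin{lemma}[coupling of the degenerate modes]\label{lem:lim}
As $N\to\infty$ with $3\nmid N$, $T_N\to\operatorname{diag}(\tau_1,\tau_2)$ uniformly near $z=-1$, where
\[
\tau_n(z)=\int_0^1k_n\,\big(W+z(1-W)\big)\big(H+z^{-1}(1-H)\big)\,dt .
\]
Here $k_1=1+t$ and $k_2=k_1+c_1(1+t)+c_2t$, with constants $c_1>0$ and $c_2\ge0$. Moreover,
\begin{equation}\label{eq:tau}
\tau_1'(-1)>0,\qquad\tau_2'(-1)>0,\qquad\tau_2(-1)<\tau_1(-1).
\end{equation}
The same holds for the velocity block with $\iota=1$. For the scalar Poisson form the limit is $\tau_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: a horizontal boundary.} Consider the surrogate boundary $x_2=0$ with shift $t\be_2$, and functions of $x_2$ only. We seek a velocity $\mathsf{u}\be_n$ and a pressure $\mathsf{p}$ that satisfy all interior equations, with $\mathsf{u}=t-x_2$ in the top cell. In particular $\mathsf{u}^F=0$.

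For $n=1$ take $\mathsf{u}=t+1$ below the top cell and $\mathsf{p}=0$, and put $\Sigma=\mathsf{u}'$. For $n=2$ let $p_1=\sqrt{(1+\iota)/\gamma}$ and $\varrho=(2\gamma p_1-1)/(2\gamma p_1+1)$. Take the nodal values
\[
\mathsf{u}(-j)=t+\varrho^{j-1},\qquad\mathsf{p}(-j)=p_1\varrho^{j-1}\quad(j\ge1),\qquad\mathsf{p}(0)=p_1+\frac1{2\gamma},
\]
and put $\Sigma=(1+\iota)\mathsf{u}'-\mathsf{p}$. On each cell, $\gamma\mathsf{p}'$ is the mean of $\mathsf{u}-t$. After integration by parts, this is the discrete mass equation.

In both cases the momentum form, tested with $\mathsf{v}\be_n$, is $\int\Sigma\mathsf{v}'-\Sigma(0)\mathsf{v}(0)$, and the rows of the other velocity component vanish. The mean of $\Sigma$ is zero on every cell below the top one, so the interior equations hold. If $\mathsf{v}=t-x_2$ in the top cell, the form equals $k_n(t)$, where
\[
k_1=1+t,\qquad k_2=\Big(1+\iota+p_1+\frac1{4\gamma}\Big)(1+t)+\frac t{4\gamma}.
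\]
For the velocity block, the first profile serves for both components and $k_2=(1+\iota)(1+t)$.

\emph{Step 2: the staircase.} Fix $R\in\mathbb{N}$, $R\ge2$, and multiply the nodal values of the profiles by a cutoff that decreases linearly from $1$ to $0$ between the depths $R$ and $2R$. The one-dimensional interior residual is then at most $CR^{-1/2}(\|\mathsf{v}'\|+\|q\|)$.

Let $\omega_i=W_i+z(1-W_i)$. Define $U$ to equal $\Phi_z\be_n$ at the layer velocities. At the other unknowns of column $i$, $1\le i\le N$, let it equal $\omega_i$ times the truncated profile with $t=s_i/N$. Set the pressure at the one remaining node $(0,1)$ to zero. Let $V$ equal $\Psi_z\be_m$ at the layer velocities and zero elsewhere.

Near column $i$ the shift is $(s_i/N)\be_2+O(N^{-1})$, and neighbouring columns of $U$ differ by $O(N^{-1})$. Hence the entries of $L^{(0)}U$ in column $i$ are $\omega_i$ times those for the horizontal boundary, up to $O(N^{-1})$. The only exceptions are a bounded number of columns next to the risers, where the entries are bounded. All entries vanish below depth $2R+2$. At these depths, the nodal values of an interior test function are controlled by its norm, with a constant depending on $R$. The interior residual of $U$ therefore has dual norm at most $C\sqrt{N/R}+C_R$.

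By Lemma~\ref{lem:int}, the interior correction $Z$ that removes this residual obeys the same bound. Also $|V\cdot L^{(0)}Z|\le C\sqrt N\|Z\|$. It follows that
\[
T_N(z)_{mn}=\frac{\delta_{mn}}N\sum_i\omega_i\big(H_i+z^{-1}(1-H_i)\big)k_n(s_i/N)+O(R^{-1/2})+O(C_RN^{-1/2}).
\]
Let $N\to\infty$ and then $R\to\infty$.

\emph{Step 3: the inequalities.} By~\eqref{eq:GW}, $G$ is $e^{6t^2}$ times a non-decreasing function. Chebyshev's integral inequality gives
\[
\int_0^1W=1-\frac{\int_0^1tG}{\int_0^1G}\le1-\frac{\int_0^1te^{6t^2}dt}{\int_0^1e^{6t^2}dt}<1-\frac{33.5}{38}<\frac18 .
\]
Here we used $(e^6-1)/12>33.5$ and $\sum_{j\ge0}6^j/(j!\,(2j+1))=37.7\ldots<38$.

We have $\tau_n'(-1)=\int_0^1k_n(H-W)$. This is positive, because $k_n$ is a positive combination of $1$ and $t$, and both $\int H=1-t_*$ and $\int tH=\frac5{12}$ exceed $\frac18$. Next,
\[
\tau_2(-1)-\tau_1(-1)=\int_0^1(k_2-k_1)(2W-1)(2H-1)\le\int_0^1(k_2-k_1)\big(2W-(2H-1)\big).
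\]
This is negative, since
\[
\int_0^1(1+t)(2H-1)=\frac43-\frac2{\sqrt6}>\frac12>2\int_0^1(1+t)W,\qquad
\int_0^1t(2H-1)=\frac13>2\int_0^1tW .\qedhere
\]
\end{proof}

\subsection{The main result}

\begin{theorem}[ill-conditioning on every fine grid]\label{thm:main}
Consider the lowest-order method with $d\in\{2,3\}$, $\iota\in\{0,1\}$ and $\gamma>0$. There is $\alpha_0$, depending only on these parameters, such that for every fixed $\alpha\ge\alpha_0$ and every domain satisfying Assumption~\ref{ass:geo}, the conclusion of Theorem~\ref{thm:twist} holds for $\cA$ and for $A$. In particular, for every $M$ there are $c,h_0>0$ such that, on all grids with $h\le h_0$, each of these matrices has at least $M$ singular values below $\exp(-ch^{-\beta})$.
\end{theorem}

\begin{proof}
Let $d=2$. By Lemma~\ref{lem:lim} and Cauchy's estimates, we can fix $N$ so that $T_N(z)$ has two distinct holomorphic eigenvalues $\hat\tau_1(z),\hat\tau_2(z)$ near $z=-1$. They are close to $\tau_1,\tau_2$, they are real for real $z$, and $\hat\tau_2'(-1)\ne0$.

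Complete $\Phi_z$ and $\Psi_z$ to holomorphic bases near $z=-1$, real for real $z$, and put $\theta=\theta_*+\vartheta/\alpha$. By Lemma~\ref{lem:pen}, in these bases
\[
\alpha P=\begin{bmatrix}c_N\vartheta(2-z-z^{-1})+O(\alpha^{-1})&O(1)\\O(1)&\alpha P_1(z)+O(1)\end{bmatrix},
\]
where $P_1(z)$ is invertible of order $2N$. Hence $F=\det(S+\alpha P\otimes I_2)$ satisfies, as $\alpha\to\infty$,
\begin{equation}\label{eq:F}
\alpha^{-4N}F(z,\theta_*+\vartheta/\alpha)\longrightarrow e(z)\prod_{n=1}^2\big(c_N\vartheta(2-z-z^{-1})+N\hat\tau_n(z)\big).
\end{equation}
The convergence is locally uniform in the complex variables $(z,\vartheta)$, and $e$ is holomorphic without zeros.

The limit vanishes at $z=-1$, $\vartheta=-N\hat\tau_2(-1)/(4c_N)$, where the factor with $n=1$ is non-zero. Its $\vartheta$-derivative there is non-zero. So is its $z$-derivative, because $2-z-z^{-1}$ is stationary at $-1$ and $\hat\tau_2'(-1)\ne0$. For every large $\alpha$, the real function $F(-1,\cdot)$ therefore has a zero $\theta_0\in(0,1)$ at which $\partial_\theta F\ne0$ and $\partial_zF\ne0$. This is Assumption~\ref{ass:twist}.

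The same argument applies to $A$ when $\iota=1$. When $\iota=0$, the matrix $A$ consists of copies of the scalar Poisson matrix, and we argue with the single factor given by $\tau_1$.

Now let $d=3$. At $z_2=1$ the symbol acts on functions independent of $x_3$. It splits into the two-dimensional symbol and the scalar symbol for $u_3$. The latter adds a factor to~\eqref{eq:F}, with an eigenvalue close to $\tau_1$, and by~\eqref{eq:tau} this factor does not vanish at the chosen point. Reflection in $x_3$ gives $F(z_1,z_2,\theta)=F(z_1,1/z_2,\theta)$, so $\partial_{z_2}F=0$ at $z_2=1$. The velocity block is handled in the same way. Thus Assumption~\ref{ass:twist} holds again, and Theorem~\ref{thm:twist} applies.

Finally, vectors with disjoint supports are orthogonal, so the min--max principle gives the statement on singular values.
\end{proof}

Since $M$ is arbitrary, the small singular values are not explained by the constant pressure mode of an enclosed flow.

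\begin{remark}[role of the two extensions]\label{rem:mech}
For large $N$, take a function whose restriction $J$ is the bubble $(s-m_i)^2-\frac14$ of a cell at distance $t$ from $\Gamma$. By~\eqref{eq:ext}, its extensions tend to $J$ and $J+t^2$. Its penalty tends to $\frac1{36}-\frac{t^2}6$ with the two-point rule, and to $\frac1{30}-\frac{t^2}6$ with exact integration. In both cases the penalty is negative for $t\ge\frac12$. Thus the indefiniteness comes from using different extensions in the two arguments. Our proof of the twist condition, however, does use the two-point rule.
\end{remark}

\section{Consequences for convergence and preconditioning}\label{sec:cons}

Throughout this section the hypotheses of Theorem~\ref{thm:main} hold, with $\alpha\ge\alpha_0$. The loss of stability is faster than any power of $h$, so it cannot be offset by $C^\infty$ regularity of the data.

\begin{corollary}[divergence for smooth forces]\label{cor:div}
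Take any sequence of grids with $h\to0$ on which~\eqref{eq:sbm} is uniquely solvable, with pressure space $Q_h$ or its mean-free subspace. Then
\[
\limsup_{h\to0}\|\bu_h\|_{L^2(\Omega')}=\infty
\]
for all $\ff$ in a dense $G_\delta$ subset of $C^\infty(\overline\Omega)^d$.
\end{corollary}

\begin{proof}
Combining two vectors from Theorem~\ref{thm:main}, we find $V=(\bv,q)$ with $\bv\ne0$, with $q$ mean-free, and with $|\cA^\top V|\le2\exp(-ch^{-\beta})|\bv|$.

Obtain $\tilde p$ from $p_h$ by subtracting its mean on each connected component of $\overline{\Omega'}$. Testing~\eqref{eq:sbm} with $(0,\tilde p)$ gives $\gamma h^2\|\nabla\tilde p\|^2=b_2(\bu_h,\tilde p)$. Summing differences along paths of cells gives $|\tilde p|\le h^{-C}\|\nabla\tilde p\|$. Hence $|\tilde p|\le h^{-C}|\bu_h|$. By the divergence theorem $b_1(\bv,p_h-\tilde p)=0$, so
\[
|(\ff,\bv)|=|(\bu_h,\tilde p)\cdot\cA^\top V|\le h^{-C}\exp(-ch^{-\beta})\,|\bv|\,\|\bu_h\|_{L^2(\Omega')} .
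\]

Fix $m$. Let $\chi$ be a scaled non-negative smooth bump function in an active cell containing a node where $\bv$ has its largest coefficient. Then $\ff=h^m\chi\bv/|\bv|$ satisfies $\|\ff\|_{C^m}\le C_m$ and $(\ff,\bv)\ge h^{m+C}|\bv|$. For these forces $\|\bu_h\|_{L^2}\to\infty$. As $m$ is arbitrary, the maps $\ff\mapsto\bu_h$ are not equicontinuous on the Fr\'echet space $C^\infty(\overline\Omega)^d$. The Banach--Steinhaus theorem gives the claim.
\end{proof}

The analysis in~\cite{WA2} assumes that $a$ is uniformly coercive, which Theorem~\ref{thm:main} excludes for the present method. Its conclusions also fail here, for a wide class of solvers. Call a family of matrices or numbers \emph{polynomially bounded} if it is bounded by $h^{-C}$ for some fixed $C$.

\begin{corollary}[limits on solvers]\label{cor:solv}
Let $\mathcal{H}$ be symmetric positive definite with polynomially bounded condition number. There is $c>0$ such that the following holds for small $h$.
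\begin{itemize}
\item[(i)] If $\mathcal{P}^{-1}$ is polynomially bounded, then the $\mathcal{H}$-field of values of $\cA\mathcal{P}^{-1}$ contains a point of modulus at most $\exp(-ch^{-\beta})$.
\item[(ii)] Let $E=(I-B_nA)\cdots(I-B_1A)$, where the $B_i$ are polynomially bounded with a common exponent, on which $c$ may depend. If $\|E\|_{\mathcal{H}}\le\rho$ for a fixed $\rho<1$, then $n\ge ch^{-\beta}/|\log h|$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), evaluate the Rayleigh quotient at $y=\mathcal{P}U$, with $U$ from~\eqref{eq:quasi}, and use $|U|\le h^{-C}|y|$. For (ii), write $I-E=BA$, where $|B|\le h^{-Cn}$. A near-null vector $\bu$ of $A$ satisfies
\[
(1-\rho)\|\bu\|_{\mathcal{H}}\le\|BA\bu\|_{\mathcal{H}}\le h^{-C(n+1)}\exp(-ch^{-\beta})\|\bu\|_{\mathcal{H}} .\qedhere
\]
\end{proof}

A V-cycle with a fixed number of smoothing steps has the form in (ii) with $n=O(|\log h|)$. If its individual steps are polynomially bounded, it cannot satisfy the uniform contraction hypothesis of~\cite[Corollary~1]{WA2} for this method.

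\section{Conclusion}\label{sec:concl}

We have shown that the small-shift assumption in the theory of the SBM cannot in general be dropped. With the extension pair of~\cite{WA2}, stabilised lowest-order elements, two-point Gauss quadrature and a large fixed penalty, the condition number on analytic planar domains is at least $\exp(ch^{-1/2})$ on every fine Cartesian grid. A corresponding bound holds in three dimensions. Refinement does not help, because a smooth closed boundary realises the unstable slope and offset on every fine grid, over an increasing number of cells.

The threshold $\alpha_0$ comes from a limit argument and may well exceed the penalties used in practice. We make no claim about moderate penalties, exact face integration, or identical extensions of trial and test functions. For higher-order pairs, Theorem~\ref{thm:twist} gives a sufficient condition for the same behaviour, in terms of one scalar determinant that depends on neither the domain nor the mesh size. Deciding this condition for the quadratic and cubic pairs of~\cite{WA2} remains open.

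\end{document}
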